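# WHEN APPROXIMATE INDEPENDENCE CAN BE MADE EXACT: A COMPLETE CHARACTERIZATION FOR FIXED-CONTEXT STATEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of independence statements is *robust* if every distribution on finite domains that nearly obeys it is near, in total variation, to a distribution that obeys it exactly, whatever the sizes of the domains. We characterize the robust sets of fixed-context (saturated) conditional independence statements by two axioms, which can be tested in polynomial time.

For a fixed number of variables, each with at most $N$ values, there are three cases. If both axioms hold, the distance to an exact model is at most linear in the error. If only the first holds, the accuracy needed to guarantee a small fixed distance is inverse polylogarithmic in $N$. If the first fails, an error of $O(N^{-1/3})$ is compatible with a constant distance. In particular, the Markov property of an undirected graph is robust iff the graph is chordal.

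## 1. APPROXIMATE STATEMENTS AND ROBUSTNESS

Suppose an analyst compares an expert's list of independencies with the true distribution and finds that each item holds up to a small error. She would like to adopt a model in which the whole list is true, without moving far from that distribution. A single statement is easily repaired, but repairing the next may spoil the first. We ask for which lists a simultaneous repair is always possible.

Let $U$ be a set of $n$ variables. A *model* $P$ is the law of a vector $X=(X_v)_{v\in U}$ with finite domains. Following Geiger [1], a *U-statement* $I(x,z,y)$ asserts that $X_x$ and $X_y$ are independent given $X_z$, where $x,y,z$ partition $U$. Throughout, $\Sigma$ is a set of U-statements.

**Notation:** Total variation distance is denoted by $\|\cdot\|$. For random variables $Y,Y',W$ let

$$d(Y,Y'\mid W)=E\,\|P(Y\mid Y',W)-P(Y\mid W)\|.$$

This is the distance between their joint law and $P(W)P(Y\mid W)P(Y'\mid W)$. Put

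$$\operatorname{err}(P)=\max_{I(x,z,y)\in\Sigma}d(X_x,X_y\mid X_z),\qquad \operatorname{dist}(P)=\inf_{Q\text{ obeys }\Sigma}\|P-Q\|.$$

The model $Q$ may use larger domains than $P$, although our constructions never do. The constants in $O(\cdot)$, and the word "bounded", depend only on $n$.

**Definition:** $\Sigma$ is *robust* if for every $\delta>0$ there is an $\varepsilon>0$ such that every model with $\operatorname{err}(P)\le\varepsilon$ has $\operatorname{dist}(P)\le\delta$.

Exact implication among U-statements is completely axiomatized ([1], [2]). Kenig and Suciu [3] showed that these implications survive small errors, and Kenig [4] showed that implications which need the intersection axiom may not. Robustness asks for more than approximate implication, since one nearby model must obey all the statements at once. It is classical for decomposable models, or acyclic database schemes, where one multiplies marginals along a junction tree ([5], [6]). We know of no earlier characterization of the robust sets.

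We shall use the following approximate forms of the usual axioms. The quantity $d$ is symmetric in $Y,Y'$, and it does not increase when $Y$ is replaced by a function of $(Y,W)$. Moreover,

$$d(Y,Y'\mid W)\le 2E\|P(Y\mid Y',W)-g(W)\|\quad\text{for every distribution-valued }g,\tag{1.a}$$

$$d(Y,Y'\mid W,f(Y'))\le 2\,d(Y,Y'\mid W),\tag{1.b}$$

$$d(Y,Y'Y''\mid W)\le d(Y,Y'\mid Y''W)+d(Y,Y''\mid W),\tag{1.c}$$

$$E_P\|P(Y\mid W)-Q(Y\mid W)\|\le 2\|P-Q\|.\tag{1.d}$$

Inequality (1.a) follows from convexity and the triangle inequality, and it implies (1.b). The other two are triangle inequalities. Conditional laws on null events may be chosen arbitrarily. By (1.d), replacing $P$ with $Q$ changes $d$ by at most $4\|P-Q\|$.

## 2. A COMPLETE CHARACTERIZATION OF ROBUST SETS

**Definition:** The statement $I(x,z,y)$ *splits* $S\subseteq U$ if $S\subseteq x\cup y$ and $S$ meets both $x$ and $y$. A non-empty set is *connected* if no statement of $\Sigma$ splits it. Two connected sets *touch* if their union is connected.

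Singletons are connected, and intersecting connected sets touch. Hence the maximal connected subsets of $S$, called its *components*, partition $S$. Also, if $K\subseteq K'$ are connected, every set that touches $K$ touches $K'$.

The two axioms follow. In them $A,B,L$ range over connected sets and $S$ over non-empty sets. The sets may overlap.

*Chordality:* If $S\cup A$ and $S\cup B$ are connected, then $S$ is connected or $A$ touches $B$.

*Contact:* If $A$ touches $B$ and $L$ touches $A\cup B$, then $L$ touches $A$ or $L$ touches $B$.

The first is named after Pearl's related axiom for chordal graphs [7].

**Robustness theorem:** A set $\Sigma$ of U-statements is robust iff it obeys chordality and contact. More precisely, there are $c,\gamma>0$, depending only on $n$, for which the following holds. Here $N\ge2$ bounds the number of values of each variable.

(a) If both axioms hold, then $\operatorname{dist}(P)\le c\operatorname{err}(P)$ for every model $P$.

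(b) If chordality holds, then $\operatorname{dist}(P)\le c\operatorname{err}(P)^{\gamma}\log N$ for every model $P$.

(c) If contact fails, then for every large $N$ some model has $\operatorname{err}(P)\le c/\log N$ and $\operatorname{dist}(P)>1/60$.

(d) If chordality fails, then for every large $N$ some model has $\operatorname{err}(P)\le cN^{-1/3}$ and $\operatorname{dist}(P)>1/60$.

Parts (a) and (b) are proved in Section 3, and parts (c) and (d) in Section 4.

**Remark 1:** Let $U=\{1,2,3\}$. The premises $I(1,3,2)$ and $I(1,2,3)$ of the intersection axiom obey chordality and violate contact, so they are not robust. Adding $I(2,1,3)$ gives a robust set, although no decomposable model describes it. Entropy approximations to this triple are studied in [8] under the name of natural latents.

We prepare two lemmas. Fix $P$, let $X\sim P$, and put $\varepsilon=\operatorname{err}(P)$. For a state $\omega$, let $T_S(\omega)$ be the law of $X_S$ given $X_{U-S}=\omega_{U-S}$.

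A *move* is a transition kernel that preserves $P$. The reversible move $\Pi_S$ redraws the coordinates in $S$ from $T_S$. A *word* $K_1\cdots K_\ell$ of connected sets denotes the move that applies $\Pi_{K_1},\dots,\Pi_{K_\ell}$ in turn.

A distribution-valued function $\mu$ of the state is *$\eta$-invariant* under a move if $E\|\mu(X)-\mu(X')\|\le\eta$, where $X'$ is obtained from $X$ by the move. These errors at most add when moves are composed, and they average when moves are mixed.

**Lemma 1:**

(a) $E\|T_S(X)-\bigotimes_K T_K(X)\|=O(\varepsilon)$, where $K$ runs over the components of $S$.

(b) If the connected sets $K,K'$ do not touch, then $T_K$ is $O(\varepsilon)$-invariant under $\Pi_{K'}$.

(c) Suppose a word has bounded length, and any two of its letters are equal or do not touch. Then the law of the final values that it assigns, starting from $X$, is on average within $O(\varepsilon)$ of $\bigotimes_K T_K(X)$, where $K$ runs over its distinct letters.

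(d) Suppose no letter of a word of length $\ell$ touches the connected set $K'$. Then the law of the sequence of values drawn by the word is $O(\ell^2\varepsilon)$-invariant under $\Pi_{K'}$.

**Proof:** (a) We use induction on $|S|$. If a statement of $\Sigma$ splits $S$ into $S_1,S_2$, then (1.b) gives $d(X_{S_1},X_{S_2}\mid X_{U-S})\le4\varepsilon$. Hence $T_S$ is on average within $12\varepsilon$ of $T_{S_1}\otimes T_{S_2}$. The components of $S$ are those of $S_1$ and of $S_2$.

(b) By (a), $T_K$ is on average within $O(\varepsilon)$ of a marginal of $T_{K\cup K'}$, which $\Pi_{K'}$ leaves unchanged.

For the last two parts, recall that the distance between two sequential sampling procedures is at most the sum of the expected distances between their steps, with expectations taken along the first procedure. Let $X=X^0,X^1,\dots$ be the states visited by the word. Each has law $P$.

(c) By (b), $E\|T_K(X^j)-T_K(X)\|=O(\varepsilon)$ for each letter $K$. So all draws may be replaced by independent draws from the laws $T_K(X)$.

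(d) Obtain $X'$ from $X$ by $\Pi_{K'}$, independently of the word. Let $\tilde X^j$ be $X^j$ with its $K'$-coordinates replaced by those of $X'$. By (b), $E\|T_{K'}(X)-T_{K'}(X^j)\|=O(j\varepsilon)$. Thus the law of $(X^j,\tilde X^j)$ is within $O(j\varepsilon)$ of that of $(X,X')$. Another use of (b) gives

$$E\|T_{K_{j+1}}(X^j)-T_{K_{j+1}}(\tilde X^j)\|=O((j+1)\varepsilon).$$

Sum over $j<\ell$. □

Taking $\varepsilon=0$ in (a) shows that a model obeys $\Sigma$ only if

$$\text{for every }S,\text{ the components of }S\text{ are mutually independent given }X_{U-S}.\tag{2}$$

Conversely, (2) implies $\Sigma$: for $I(x,z,y)\in\Sigma$, each component of $x\cup y$ lies in $x$ or in $y$.

**Lemma 2:** Assume chordality. The maximal families of pairwise touching connected sets are the nodes of a tree $\mathcal T$ in which, for each connected $K$, the nodes containing $K$ form a subtree $t(K)$. Two connected sets touch iff their subtrees meet, and $K\subseteq K'$ implies $t(K)\subseteq t(K')$.

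**Proof:** The maximal cliques of a chordal graph can be arranged in a tree so that those containing any given vertex form a subtree [9]. We show that the graph of the touching relation is chordal.

Let $K_1,\dots,K_r$ be a shortest chordless cycle with $r\ge4$. The set $S=K_2\cup K_4$ is not connected, $S\cup K_3$ is connected, and $K_1$ does not touch $K_3$. By chordality, $S\cup K_1$ is not connected. Thus $K=K_1\cup K_2$ does not touch $K_4$. It does touch $K_3$ and $K_r$, so $r\ge5$. Let $j\ge5$ be least such that $K$ touches $K_j$. Then $K,K_3,\dots,K_j$ is a shorter chordless cycle of length at least four, a contradiction.

The last assertion holds because whatever touches $K$ touches $K'$. □

## 3. THE CONSTRUCTION OF AN EXACT MODEL

We attach hidden variables to the edges of $\mathcal T$, multiply marginals along the tree, and then discard a small set of states. Adding attributes to obtain an acyclic scheme is an idea from the exact theory of database dependencies [10]. Our hidden variables are approximate versions of the common information of Gács and Körner [11].

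Assume chordality and $\varepsilon>0$. Let $h$ be the number of nodes of $\mathcal T$, which is bounded, and let $\gamma=1/(12h+4)$. Put

$$\eta=\theta=\varepsilon\quad\text{if contact holds},\qquad \eta=\varepsilon^{2\gamma}\log N,\quad\theta=\varepsilon^{\gamma}\log N\quad\text{otherwise}.$$

We shall prove that $\operatorname{dist}(P)=O(\theta)$.

**Notation:** Deleting an edge $e$ leaves two sets of nodes, its *sides* $s$ and $\bar s$. A connected set $K$ *lies in* $s$ if $t(K)\subseteq s$. In that case each of its variables, regarded as a singleton, lies in $s$. Let $F_e$ be the family of connected sets that lie in neither side, that is, whose subtrees contain $e$.

**Lemma 3:** Every side $s$ of every edge $e$ can be given a reversible move $R_s$, which changes only variables lying in $s$, with the following property. Let $\mu_s(\omega)$ be the law of those variables after $R_s$ is applied to $\omega$. Then $\mu_s$ is $O(\eta)$-invariant under

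$$\Pi_K\ \text{ for connected }K\notin F_e,\qquad R_r\ \text{ for sides }r\text{ with }r\subsetneq s\text{ or }r\subseteq\bar s.\tag{3}$$

**Proof:** *Case 1: Contact holds.*

The ends of $e$ are different maximal families. So some connected $L$ belongs to the end in $\bar s$ and not to the other end. This $L$ touches every member of $F_e$, and it touches no set lying in $s$. By contact, the union of two touching sets that lie in $s$ does not touch $L$, and therefore lies in $s$.

It follows that the maximal connected sets $K_1,\dots,K_m$ lying in $s$ are pairwise non-touching, and they partition the variables lying in $s$. Let $R_s$ be the word $K_1\cdots K_mK_m\cdots K_1$, which is reversible. By Lemma 1(c), $\mu_s$ is on average within $O(\varepsilon)$ of $\bigotimes_jT_{K_j}$.

For each $j$, a connected set $K\notin F_e$ is either contained in $K_j$ or does not touch it. In the first event $\Pi_K$ leaves $T_{K_j}$ unchanged, and in the second Lemma 1(b) applies. Hence $\mu_s$ is $O(\varepsilon)$-invariant under *every* word of bounded length with letters outside $F_e$. This includes the moves (3).

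*Case 2: Contact fails.*

We use the entropy method for random walks (see [12]). Put $\ell=\lceil\varepsilon^{-4\gamma}\rceil$ and define $R_s$ by induction on $|s|$. Let $M$ be the uniform mixture of the identity, the moves $\Pi_K$ with $K$ lying in $s$, and the moves $R_r$ with $r\subsetneq s$. Let $X^0,X^1,\dots$ be the stationary chain of $M$.

The entropies $H_j=H(X^j\mid X^0)$ are non-decreasing and at most $n\log N$. Choose $1\le j\le\ell$ with $H_{j+1}-H_j\le n\log N/\ell$, and set $R_s=M^j$. This difference of entropies is the expected Kullback–Leibler divergence of $M^j(X^1,\cdot)$ from $M^{j+1}(X^0,\cdot)$. By Pinsker's inequality,

$$E\|M^j(X^1,\cdot)-M^{j+1}(X^0,\cdot)\|=O\big(\sqrt{\log N/\ell}\big)=O(\eta).$$

The mixture has boundedly many terms. So the same estimate holds when $X^1$ is produced by any one term, including the identity. By the triangle inequality, $\mu_s$ is $O(\eta)$-invariant under every term.

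Finally, $R_s$ is a mixture of words of length at most $\ell^h$ whose letters lie in $s$. The remaining moves of (3) are mixtures of such words with letters lying in $\bar s$. For them Lemma 1(d) gives the error $O(\ell^{3h}\varepsilon)=O(\varepsilon^{4\gamma})=O(\eta)$. □

Next we round $\mu_s$ so that it usually does not change at all.

**Lemma 4:** For every side $s$ there is a distribution-valued function $Z_s$ of the state such that $E\|Z_s(X)-\mu_s(X)\|=O(\theta)$, and each move in (3) changes $Z_s$ with probability $O(\theta)$.

**Proof:** We use correlated sampling [13]: given distributions $p_\omega$ on a finite set, there are jointly distributed $\xi(\omega)\sim p_\omega$ such that

$$\Pr(\xi(\omega)\ne\xi(\omega'))\le2\|p_\omega-p_{\omega'}\|\quad\text{for all }\omega,\omega'.$$

We choose distributions $p_\omega$ on the support of $P$ and put $Z_s(\omega)=\mu_s(\xi(\omega))$. It suffices to obtain the bounds in expectation over $\xi$. There are boundedly many of them, so some fixed $\xi$ then satisfies them all.

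If contact holds, let $p_\omega$ be the law of the state reached from $\omega$ by $R_s$ followed by $R_{\bar s}$. The invariance proved in Case 1 gives $E\|Z_s-\mu_s\|=O(\varepsilon)$. By Lemma 1(c), $p_X$ is on average within $O(\varepsilon)$ of the following law: draw each maximal connected set $K$ of either side independently from $T_K(X)$, and keep the other variables. As in Case 1, this law is $O(\varepsilon)$-invariant under the moves (3). Hence so is $p$.

If contact fails, put $\beta=\varepsilon^{-\gamma}$ and let $p_\omega(\xi)$ be proportional to $\exp(-\beta\|\mu_s(\omega)-\mu_s(\xi)\|)$. The normalizing sum is at least 1, so

$$\beta\,E_\xi\|\mu_s(\omega)-\mu_s(\xi)\|\le H(p_\omega)\le n\log N.$$

Writing $\Delta=\|\mu_s(\omega)-\mu_s(\omega')\|$, we also have $p_{\omega'}\ge e^{-2\beta\Delta}p_\omega$, so $\|p_\omega-p_{\omega'}\|\le2\beta\Delta$. Both bounds follow, because $(\log N)/\beta=\beta\eta=\theta$. □

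**Definition:** The *extended variables* are the $X_v$ and the $Z_s(X)$. The subtree of $X_v$ is $t(\{v\})$. If $s$ is a side of $e$, the subtree of $Z_s$ is $\bigcap_{K\in F_e}t(K)$. It contains $e$, and it is all of $\mathcal T$ if $F_e$ is empty. Let $Y_i$ be the tuple of extended variables whose subtrees contain the node $i$, and let $W_e$ be the tuple of those whose subtrees contain the edge $e$.

Thus the entries of $W_e$ are

$$X_v\text{ with }\{v\}\in F_e,\qquad Z_r\text{ with }r\text{ a side of an edge }f\text{ such that }F_f\subseteq F_e.\tag{4}$$

We call $e$ *free for* $S\subseteq U$ if no connected subset of $S$ belongs to $F_e$.

**Lemma 5:**

(a) If $e$ has sides $s,\bar s$, then $d\big((Y_i)_{i\in s},(Y_i)_{i\in\bar s}\mid W_e\big)=O(\theta)$.

(b) If $e$ is free for $S$, then $W_e$ equals a function of $X_{U-S}$ with probability $1-O(\theta)$.

**Proof:** (a) Write $X=(a,b,c)$, where $a$ collects the variables lying in $s$ and $b$ those lying in $\bar s$. Given $X$, draw $a'\sim\mu_s(X)$ and $b'\sim\mu_{\bar s}(X)$ independently, and put $X^*=(a',b',c)$.

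Exchanging $a$ with $a'$ changes the joint law by $O(\eta)$, because $R_s$ is reversible and $\mu_{\bar s}$ is $O(\eta)$-invariant under $R_s$. The same holds for exchanging $b$ with $b'$. Since $a',b'$ are independent given $X$, making both exchanges shows that

$$d(a,b\mid X^*)=O(\eta).$$

Let $\lambda$ consist of $a$, of $Z_s$, and of the $Z_r$ for both sides $r$ of every edge inside $s$. Define $\rho$ in the same way from $\bar s$. Each side $r$ used in $\lambda$ is disjoint from $\bar s$ or properly contains it. So Lemma 4 gives $\lambda(X)=\lambda(a,b',c)$ with probability $1-O(\theta)$, and the right side is a function of $(a,X^*)$. Likewise $\rho(X)$ equals a function of $(b,X^*)$ with probability $1-O(\theta)$. Hence $d(\lambda,\rho\mid X^*)=O(\theta)$.

The tuple $W_e$ consists of $c$ and of entries of $\lambda$ and $\rho$. By (1.b),

$$d(\lambda,\rho\mid X^*,W_e)=O(\theta).$$

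Furthermore, $W_e$ contains $c$, $Z_s$ and $Z_{\bar s}$. So the law of $X^*$ given $X$ is on average within $O(\theta)$ of a function of $W_e$. By (1.a), $d(X^*,X\mid W_e)=O(\theta)$, and therefore $d(\lambda,X^*\mid W_e)=O(\theta)$. Now (1.c) gives $d(\lambda,\rho\mid W_e)=O(\theta)$. This proves (a), since the two tuples in its statement are functions of $(\lambda,W_e)$ and $(\rho,W_e)$ respectively.

(b) Let $K$ be a component of $S$. By (4) and Lemma 4, $\Pi_K$ changes $W_e$ with probability $O(\theta)$. By Lemma 1(a) and (c), $\Pi_S$ is on average within $O(\varepsilon)$ of the word that lists the components of $S$. So two independent samples of $W_e$ given $X_{U-S}$ agree with probability $1-O(\theta)$. Its most likely value is the required function. □

We can now define the exact model. Root the tree, draw $Y_i$ at the root from its law under $P$, and draw every other $Y_i$ from $P(Y_i\mid W_e)$, where $e$ is the edge to its parent. Each extended variable occupies a subtree, so this defines a joint law $Q_0$ of the extended variables. By Lemma 5(a), applied to one node at a time, $Q_0$ is within $O(\theta)$ of their law under $P$.

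Consider a triple $(\mathcal R,S,e)$, where $\mathcal R$ is a subtree, $S\subseteq U$, and $e$ is an edge of $\mathcal R$ that is free for $S$. Its *data* $D$ consist of

1) the tuples $W_f$ for the edges $f$ that leave $\mathcal R$;

2) the variables $X_v$, $v\notin S$, whose subtrees meet $\mathcal R$.

By Lemma 5(b), under $Q_0$ we can predict $W_e$ from $X_{U-S}$ with error probability $O(\theta)$. Under $Q_0$, the variables whose subtrees miss $\mathcal R$ are independent of $(Y_i)_{i\in\mathcal R}$ given the tuples in 1). Once $D$ is given, they are therefore of no help in this prediction. So we can fix a function $g$ for which the equation

$$W_e=g(D)\tag{5}$$

holds with $Q_0$-probability $1-O(\theta)$.

Call the triple *local* if all entries of $D$ and $W_e$ belong to a single $Y_i$. Let $Q$ be $Q_0$ conditioned on the equations (5) of all local triples. There are boundedly many triples, so $\|Q-Q_0\|=O(\theta)$. We may assume that the conditioning event has positive probability, since otherwise $\theta$ is bounded below and there is nothing to prove. By locality, $Q$ still has the product form

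$$Q=\prod_i\psi_i(Y_i).\tag{6}$$

The next lemma shows that the local equations suffice.

**Lemma 6:** The law of $X$ under $Q$ obeys $\Sigma$.

**Proof:** Call an edge $e$ *known for* $S$ if it is free for $S$ and $W_e$ is $Q$-almost surely a function of $X_{U-S}$. Deleting these edges divides $\mathcal T$ into the *regions* of $S$. By (6), the tuples $(Y_i)_{i\in\mathcal R}$ of the different regions $\mathcal R$ are mutually independent given $X_{U-S}$. The subtree of each component of $S$ is contained in one region. By (2), it suffices to show that no region contains two components.

Call a set *bad* if it has at least two components and all of them are in one of its regions. Suppose a region $\mathcal R$ of $S$ contains two or more components, and let $J$ be the union of the components in $\mathcal R$. We claim that $J$ is bad.

Indeed, let an edge $e$ of $\mathcal R$ be known for $J$. It is free for $S$, because the other components of $S$ are in other regions. Also $W_e$ is a function of $(X_{U-S},X_{S-J})$ and is independent of $X_{S-J}$ given $X_{U-S}$. So it is a function of $X_{U-S}$, and $e$ is known for $S$. This is impossible for an edge of $\mathcal R$. Hence $\mathcal R$ is contained in one region of $J$, proving the claim.

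It remains to show that there are no bad sets. Let $J$ be a maximal bad set, and let $\mathcal R$ be the region of $J$ that contains its components. Put

$$\mathcal G=\{G\text{ connected}: G\not\subseteq J\text{ and }t(G)\text{ meets }\mathcal R\}.$$

Take $G\in\mathcal G$. An edge known for $J\cup G$ is known for $J$, so $\mathcal R$ is contained in one region of $J\cup G$. Every component of $J\cup G$ contains $G$ or a component of $J$, and is therefore in that region. By maximality $J\cup G$ is not bad, so it is connected.

But $J$ is not connected. By chordality, any two members of $\mathcal G$ touch. Hence one node $i$ contains all of $\mathcal G$.

The components of $J$ have pairwise disjoint subtrees inside $\mathcal R$, and there are at least two of them. An edge $e$ of $\mathcal R$ that leaves one of these subtrees is free for $J$. The edges that leave $\mathcal R$ are also free for $J$. For each of these edges $f$, including $e$, we have $F_f\subseteq\mathcal G$. By (4), all entries of $W_f$ then belong to $Y_i$. The same holds for every $X_v$, $v\notin J$, whose subtree meets $\mathcal R$, since $\{v\}\in\mathcal G$.

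Thus $(\mathcal R,J,e)$ is local, and (5) holds under $Q$. Its data are functions of $X_{U-J}$, because the edges leaving $\mathcal R$ are known for $J$. So $e$ is known for $J$, although it is an edge of a region. This is a contradiction. □

Parts (a) and (b) of the robustness theorem follow.

## 4. MODELS THAT CANNOT BE REPAIRED

Both constructions *place* a random variable on a connected set $K$, by including a copy of it in $X_v$ for every $v\in K$. Variables that receive nothing are constant. For each $I(x,z,y)\in\Sigma$, the set $K$ meets $z$, or is contained in $x$, or is contained in $y$.

Given a model $Q$ of $\Sigma$, let $q$ assign to each tuple of values of the placed variables the $Q$-probability of the corresponding state. The total mass of $q$ is at most 1.

**Proof of (d):** Let $S,A,B$ violate chordality. Choose a prime $p$ between $N^{1/3}/2$ and $N^{1/3}$, and fix $k=\lfloor p/33\rfloor$ directions in the plane $\mathbb F_p^2$. Only lines in these directions are used.

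Draw a uniform point $w$, and two independent uniform lines $\alpha,\beta$ through it. Place $w$ on every component of $S$, place $\alpha$ on $A$, and place $\beta$ on $B$. Since $A$ and $B$ are disjoint, each variable takes at most $p^2k\le N$ values. (Points and lines are used for a related purpose in [14].)

Let $I(x,z,y)\in\Sigma$.

*Case 1: $z$ meets $S$.* Then $w$ is given, $\alpha$ and $\beta$ are independent, and the statement holds exactly.

*Case 2: $z$ misses $S\cup A$, or misses $S\cup B$.* By symmetry assume that the connected set $S\cup A$ is contained in $x$. Either $z$ meets $B$, or $S\cup B\subseteq x$. In both events $X_y$ is a function of $X_z$.

*Case 3: $z$ meets both $A$ and $B$.* Then $X_z$ determines everything unless $\alpha=\beta$, which has probability $1/k$.

Hence $\operatorname{err}(P)\le1/k=O(N^{-1/3})$.

Suppose $Q$ obeys $\Sigma$ and $\delta=\|P-Q\|\le1/18$. Write $q(w,w',\alpha,\beta)$ for the probability of the state that has $w$ on the first component of $S$, $w'$ on the other components, $\alpha$ on $A$ and $\beta$ on $B$. Abbreviate $q(w,w,\alpha,\beta)$ to $q_w(\alpha,\beta)$. Applying (2) to $A\cup B$ and to $S$ gives

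$$q_w(\alpha,\alpha)\,q_w(\alpha',\beta')=q_w(\alpha,\beta')\,q_w(\alpha',\alpha),\tag{7.a}$$

$$q(w,w',\alpha,\alpha)\,q(w',w,\alpha,\alpha)=q_w(\alpha,\alpha)\,q_{w'}(\alpha,\alpha).\tag{7.b}$$

Every state in the support of $P$ has probability $\pi=1/(p^2k^2)$. On all but a fraction $3\delta$ of these states, $q$ is between $\pi/2$ and $2\pi$.

Choose a uniform $w$ and independent uniform lines $\alpha,\alpha',\beta'$ through it. With probability at least $1-9\delta\ge1/2$, the last three factors in (7.a) are all in this range, and then $q_w(\alpha,\alpha)\ge\pi/8$.

Let $m_\alpha$ be the number of points $w\in\alpha$ with $q_w(\alpha,\alpha)\ge\pi/8$. We have shown that the average of $m_\alpha$ over the $kp$ lines is at least $p/2$. For two such points on $\alpha$, the two factors on the left of (7.b) have geometric mean, and hence arithmetic mean, at least $\pi/8$. The total mass of $q$ is therefore at least

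$$\frac{\pi}{8}\sum_\alpha m_\alpha^2\ \ge\ \frac{\pi}{8}\cdot kp\cdot\frac{p^2}{4}\ =\ \frac{p}{32k}\ >\ 1,$$

a contradiction. So $\operatorname{dist}(P)\ge1/18$. □

**Proof of (c):** Let $A,B,L$ violate contact. Put $m=\lfloor\log_4N\rfloor\ge16$ and $\tau=8/m$. Draw $u$ uniformly from $\{0,1\}^m$, and obtain $u'$ by flipping each bit independently with probability $\tau$. Let $\zeta=(j,u_j)$, where $j$ is an independent uniform index. Place $u$ on $A$, $u'$ on $B$, and $\zeta$ on $L$.

Both $A\cup B$ and $A\cup B\cup L$ are connected. So a statement of $\Sigma$ either holds trivially, or separates $\zeta$ from one of $u,u'$ given the other. Since

$$d(\zeta,u'\mid u)=0,\qquad d(\zeta,u\mid u')=2\tau(1-\tau),$$

we have $\operatorname{err}(P)=O(1/\log N)$.

Let $Q$ obey $\Sigma$, and put $\delta=\|P-Q\|$. Form a bipartite graph by joining $u$ to $u'$ whenever $q(u,u',\cdot)\ne0$. By (2), applied to $A\cup L$ and to $B\cup L$, the normalized law $q(\cdot\mid u,u')$ is the same for edges with a common end. It is therefore constant on each component of this graph. Denote its value on the component of $u$ by $g_u$, chosen arbitrarily if $u$ is isolated.

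Let $\lambda_u=P(\zeta\mid u)$. Under $P$, the pair $(u,u')$ is an edge with probability at least $1-\delta$. Completing $q$ to a probability law with one dummy state and using (1.d) gives $E\|\lambda_u-g_u\|\le2\delta$. Call $u$ *central* if $\|\lambda_u-g_u\|\le1/8$. This fails with probability at most $16\delta$.

The distance $\|\lambda_u-\lambda_{\tilde u}\|$ is the Hamming distance between $u$ and $\tilde u$ divided by $m$. So the central points of one component form a set $C$ of diameter at most $m/4$. By Hoeffding's inequality, its density $\nu(C)$ is at most $e^{-m/8}$.

Draw $u,\tilde u$ independently given $u'$. With probability at least $1-34\delta$, both belong to the same set $C$. On the other hand, they are uniform strings whose pairs of corresponding bits are independent, each with correlation $\kappa=(1-2\tau)^2$. The small-set expansion theorem [15, Section 9.5] states that for such strings

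$$\Pr(u\in C,\ \tilde u\in C)\le\nu(C)^{2/(1+\kappa)}.$$

Here $2/(1+\kappa)\ge1+\tau$. Summing over the disjoint sets $C$ gives $1-34\delta\le e^{-m\tau/8}=e^{-1}$. Hence $\operatorname{dist}(P)\ge(1-e^{-1})/34>1/60$. □

This completes the proof of the robustness theorem.

**Remark 2:** Both examples can be made strictly positive, by mixing in a sufficiently small multiple of the uniform distribution.

**Remark 3:** The same sets are robust if errors are measured by conditional mutual information. Sufficiency of the axioms follows from Pinsker's inequality. For necessity, the conditional informations in the two examples are at most $(\log p)/k$ and the binary entropy of $\tau$ respectively, and both tend to zero.

## 5. GRAPHICAL REPRESENTATIONS AND A RECOGNITION ALGORITHM

A model is *Markov* for an undirected graph $G$ if it obeys every independence given by vertex separation in $G$. Each separation extends to one that partitions $U$. It is therefore enough, both exactly and approximately, to consider the set $\Sigma_G$ of separations that are U-statements.

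**Corollary:** $\Sigma_G$ is robust iff $G$ is chordal. If $G$ is not chordal, then for every large $N$ there is a strictly positive model, with at most $N$ values per variable, that obeys every separation of $G$ up to error $O(N^{-1/3})$ and is at distance more than $1/60$ from every Markov model for $G$.

**Proof:** The connected sets of $\Sigma_G$ are those that induce connected subgraphs. So contact always holds. If the chordality axiom holds, then $G$ is chordal, being an induced subgraph of the touching graph in Lemma 2.

Conversely, let $G$ be chordal. The chordal graphs are exactly the intersection graphs of subtrees of a tree [9]. Representing a connected set by the union of the subtrees of its vertices shows that the touching graph is chordal. If $S,A,B$ violated the axiom, two components of $S$ would each touch both $A$ and $B$, giving a chordless four-cycle. Now apply the robustness theorem and Remark 2. □

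Every distribution that factorizes over the cliques of $G$ is Markov for $G$. So for non-chordal graphs, the Hammersley–Clifford factorization of positive Markov models has no approximate version that is uniform in the domains.

**Recognition theorem:** Each of the two axioms can be tested in time polynomial in $n$ and $|\Sigma|$.

**Proof:** Close $\Sigma$ under symmetry. The components of a set are found by splitting it for as long as some statement applies. Connected sets $A,B$ fail to touch iff $A\subseteq x$ and $B\subseteq y$ for some $I(x,z,y)\in\Sigma$. We examine every pair of statements $I(x,z,y)$, $I(x',z',y')$ in $\Sigma$.

A violation of contact has $A\subseteq x$, $B\subseteq x'$ and $L\subseteq y\cap y'$ for some pair. It remains a violation when $A,B,L$ are enlarged to components of these three sets. So there are at most $n^3$ triples to test for each pair.

A violation of chordality has $A\subseteq x$, $B\subseteq y$, and $S$ split by $I(x',z',y')$, for some pair. Again we may take $A,B$ to be components of $x,y$. The sets $S\subseteq x'\cup y'$ for which $S\cup A$ and $S\cup B$ are connected are closed under union, so there is a largest one.

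To find it, start from $S=x'\cup y'$. Repeatedly delete any element of $S$ that is outside the component of $A$ in $S\cup A$, or outside the component of $B$ in $S\cup B$. No element of the largest set is ever deleted, and the process stops at that set. A violation exists for this choice iff the result meets both $x'$ and $y'$. □

## COMMENT

The characterization of robustness is complete, but the rates are not sharp. We have not optimized $\gamma$, or the dependence of $c$ on the number of variables. When chordality fails, we have shown that an accuracy of some inverse power of $N$ is necessary. We do not know whether an inverse power is always sufficient, even for the four-cycle.
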